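# TWO-SIDED A POSTERIORI ERROR ESTIMATION FOR STATE-CONSTRAINED OPTIMAL CONTROL WITH SEPARATED ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an a posteriori estimator for regularised linear finite element approximations of a Poisson control problem with control and state constraints, under a Slater condition. The error measure comprises the errors of control, state, adjoint state and multiplier, the complementarity gap, and a one-sided approximation term for the state. The estimator is globally efficient for this measure, up to a truncation term that can be made arbitrarily small on a fixed mesh. It is reliable for the same measure if there are no control bounds, or if they are inactive near the contact set and the discrete multipliers have bounded mass. The constants depend neither on the mesh nor on the regularisation parameter. Without separation of the active sets, the control error remains bounded by the estimator and one extra term localised near the biactive set.

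## 1. Introduction

Optimisation problems governed by partial differential equations often carry pointwise bounds on both the control and the state. Their solutions have local features which call for adaptive meshes, generated by the loop

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.$$

This paper concerns the second module. An estimator should be *reliable* (an upper bound for the error) and *efficient* (a lower bound), both up to constants.

For linear elliptic equations such estimators are classical [18]. For control-constrained problems, two-sided bounds can be reduced to those for the state and adjoint equations [12, 6].

State constraints are harder, because their multiplier is a measure [5] and tests the error in the state equation pointwise. The residual bound of Hoppe and Kieweg [11] retains a consistency term involving the unknown multiplier. Rösch and Wachsmuth [15] obtained a reliable bound for the squared control error, in which a global maximum norm estimator appears to the first power. Our starting point is the work of Rösch, Siebert and Steinig [14], who treat the regularised discrete problem. Their Theorems 3.4 and 3.5 avoid maximum norms, but contain an a priori term $\varepsilon^{\gamma N}$ and, in one branch of a minimum, a factor $\varepsilon^{-3N/p'}$. Here $\varepsilon$ is the regularisation parameter and $N$ is a free exponent. They prove no lower bound and leave open whether reliability and efficiency can be combined.

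A similar gap occurs for the related plate obstacle problem. The upper bound of Brenner, Gedicke, Sung and Zhang [4] contains square roots of global maxima which their lower bound does not cover. The upper bound in [9] needs a saturation assumption, and the error identities in [2] concern conforming, feasible approximations.

We prove the following for the discretisation of [14], with discretised or non-discretised controls.

- **Two-sided bound** (Theorem 3.3). The estimator is efficient for an augmented error, up to an arbitrarily small truncation term. It is reliable for the same error if the control and state active sets are separated and, when control bounds are present, the discrete multiplier has bounded mass. No logarithms or powers of $\varepsilon$ enter.
- **Reliability without separation** (Theorem 3.4). Under the same mass bound, a global square-root term is never needed for the control error: it suffices to add one near the biactive set.
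- **Residual indicators** (Theorem 3.5). For piecewise affine controls, a version built from standard residuals is two-sided up to a logarithm, after one more term is added to the error.

The lower bounds are global and refer to the augmented error, not to the control error alone. Proposition 6.2 shows that the new part of the estimator is nevertheless forced, within a natural class of estimators, by the control error and the complementarity gap.

The main step is to identify the correct measure of the defect in the state equation and to localise it by a minimum over dyadic partitions. This measure is a weighted relative of the one-sided $K$-functionals of approximation theory [16]. Counting the multiplier as part of the error and treating the discrete multiplier as data are ideas from obstacle problems [17, 3, 4]. Separation of active sets is used in stability analysis in [1]. We also borrow Vitushkin's localisation technique [19], a covering argument of Gehring [7] and the Green's function technique of [13].

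Section 2 describes the problem and Section 3 states the results. Sections 4 and 5 prove the first two theorems. Section 6 treats residual indicators and sharpness.

## 2. Problem Setting: Continuous Problem and Discrete Approximations

### 2.1. The Continuous Problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, not necessarily convex. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(\Omega)$, and $\|\cdot\|_{\infty,A}$ for the maximum norm on $A$.

Let $S$ be the solution operator of the Poisson equation with zero boundary values. It maps $L_2(\Omega)$ boundedly into $H_0^1(\Omega)\cap C^{0,\alpha}(\bar\Omega)$ for some $\alpha>0$ [8, Chapter 8]. For a finite measure $\lambda$, we define $S\lambda\in L_2(\Omega)$ by $(S\lambda,g)=\langle\lambda,Sg\rangle$.

Let $\nu>0$, $y_d\in L_2(\Omega)$, $-\infty\le a<b\le\infty$, and $y_c\in C(\bar\Omega)$ with $y_c<0$ on $\partial\Omega$. With $\mathcal U=\{u\in L_2(\Omega):a\le u\le b\}$, consider

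$$\min_{u\in\mathcal U}\ J(u)=\tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{s.t.}\quad Su\ge y_c.\tag{P}$$

**Assumption 2.1** (Slater condition). *There are $u_s\in\mathcal U$ and $\tau>0$ with $Su_s\ge y_c+\tau$.*

This is assumed throughout. It holds automatically if $a=-\infty$ and $b=\infty$.

Let $\bar u$ be the solution, $\bar y=S\bar u$, and let $\mathcal C=\{\bar y=y_c\}$ be the contact set. By [5] there is a measure $\bar\mu\ge0$ supported in $\mathcal C$ such that

$$\bar p=S(\bar y-y_d-\bar\mu),\qquad \bar u=\Pi(\bar p):=\max(a,\min(b,-\bar p/\nu)).\tag{2.1}$$

We fix one such multiplier. Testing $(\bar p+\nu\bar u,u-\bar u)\ge0$ with $u=u_s$ bounds $\bar\mu(\Omega)$ in terms of the data.

The *biactive set* $\mathcal B$ consists of those $x\in\mathcal C$ which have no neighbourhood where $a+c_0\le\bar u\le b-c_0$ a.e. for some $c_0>0$. It is compact. The active sets are *separated* if $\mathcal B=\emptyset$. This is always the case without control bounds.

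The inequality $J(\bar u)\le J(u_s)$ bounds the Hölder norm of $\bar y$. Hence the data determine a positive lower bound for $\operatorname{dist}(\mathcal C,\partial\Omega)$. For $d_0>0$ put

$$K=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge d_0\},\qquad D=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge d_0/2\}.$$

In practice one chooses $d_0$ so that $\mathcal C$ lies in the interior of $K$. We only require $\mathcal C\subset D$.

### 2.2. The Discrete Regularised Problem

Let $\mathcal T_k$ be a conforming triangulation with element diameters $h_T$, nodal basis $(\phi_z)$ and Lagrange interpolation $I_k$. Let $\mathbb Y_k\subset H_0^1(\Omega)$ be the linear finite element space and $S_k$ the Galerkin approximation of $S$. As in [14], $\mathbb U_k$ is $L_2(\Omega)$ or the space of piecewise constants, and $\mathbb V_k$ is $\mathbb Y_k$ or the space of discontinuous piecewise affine functions. For $\varepsilon>0$ the discrete problem is

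$$\min_{U\in\mathbb U_k\cap\mathcal U,\ V\in\mathbb V_k}\tfrac12\|Y-y_d\|^2+\tfrac\nu2\|U\|^2+\tfrac1\varepsilon\|V\|^2\quad\text{s.t.}\quad Y=S_kU,\quad Y+\varepsilon V\ge I_ky_c.\tag{$P_k^\varepsilon$}$$

The constraint amounts to the inequalities $(Y+\varepsilon V|_T-y_c)(z)\ge0$ at the vertices $z$ of each element $T$. They can be satisfied strictly, so they have multipliers $m_{T,z}\ge0$. Set

$$M_k=\sum_{T,z}m_{T,z}\delta_z,\qquad P=S_k(Y-y_d-M_k),\qquad M=M_k|_K,$$

$$Z=y_c+\sum_z\min_{T\ni z}\,(Y+\varepsilon V|_T-y_c)(z)\,\phi_z.$$

The function $Z$ is a feasible version of the discrete state. For continuous $V$ we have $Z-Y=\varepsilon V+y_c-I_ky_c$.

**Definition 2.2.** *A tuple $(U,Y,P,Z,M)$ is admissible if $U,Y,P\in L_2(\Omega)$, $Z\in C(\bar\Omega)$, $M\ge0$ is a finite measure supported in $K$, and*

$$Z\ge y_c,\qquad\langle M,Z-y_c\rangle=0.$$

Discrete complementarity shows that the tuple above is admissible for every mesh and every $\varepsilon$. Theorems 3.3 and 3.4 use nothing else, which is why their constants do not depend on either.

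## 3. Statement of the Main Results

Fix an admissible tuple and write $e=SU-Z$. With $c_d$ the area of the unit sphere, define

$$\Gamma_r(x)=\gamma_r(|x|),\qquad\gamma_r(t)=\frac1{c_d}\int_{\min(t,r)}^r(s^{1-d}-sr^{-d})\,ds.$$

Then $\Gamma_r$ is supported in $\bar B_r$ and $-\Delta\Gamma_r=\delta_0-|B_r|^{-1}1_{B_r}$. Put $r_0=d_0/50$. For $x\in D$ and $0<r\le r_0$ the *mean value defect* is

$$\kappa_r(x):=(\Gamma_r*U)(x)-Z(x)+\frac1{|B_r|}\int_{B_r(x)}Z\;=\;e(x)-\frac1{|B_r|}\int_{B_r(x)}e.\tag{3.1}$$

The first expression is explicit in $U$ and $Z$. It requires no solution of a differential equation.

The *roots* are the closed cubes of the grid $r_0\mathbb Z^d$ that meet $K_1=\{\operatorname{dist}(\cdot,K)\le r_0\}$. A *cube* is a root or a dyadic descendant of one. It has side $\ell_Q$, and $tQ$ denotes its concentric dilate. Always $16Q\subset D$.

Fix $L\in\mathbb N$. A *partition* is any family obtained from the roots by repeatedly replacing a cube with $M(4Q)>0$ and $\ell_Q>2^{-L}r_0$ by its $2^d$ children.

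**Definition 3.1** (estimator). *For numbers $\alpha(Q)\ge0$ let*

$$\mathcal E_s^2[\alpha]=\min_{\text{partitions }\mathcal P}\ \sum_{Q\in\mathcal P}\Big(M(4Q)\,\alpha(Q)+\ell_Q^{d-4}\alpha(Q)^2\Big).$$

*With $\omega(Q)=\sup\{|\kappa_r(x)|:x\in2Q,\ 0<r\le\ell_Q\}$, put $\mathcal E_s=\mathcal E_s[\omega]$ and*

$$\mathcal E_r^2=\|U-\Pi(P)\|^2+\|SU-Y\|^2+\|S(Y-y_d-M)-P\|^2+\|Z-Y\|^2+\|\kappa_{r_0}\|_{\infty,D}^2.$$

*The estimator is $\mathcal E^2=\mathcal E_r^2+\mathcal E_s^2$. The truncation term is $\mathcal R_L=M(K)^2(2^{-L}r_0)^{4-d}$.*

For the discrete tuple, the two terms containing $S$ are $L_2$-errors of Galerkin approximations of the Poisson equation. If nodes outside $K$ are active, the second differs from such an error by at most the computable $\|S_k(M_k-M)\|$. As in [14], these linear errors are left to any estimator for the Poisson equation.

The minimum is found in one sweep from the finest cubes to the roots, comparing the cost of each cube with the optimal costs of its children. The sweep visits $O(1+L\,\#\operatorname{supp}M)$ cubes.

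**Definition 3.2** (error). *For a measure $\lambda\ge0$ supported in $D$ and $v\in C(D)$, let*

$$\mathcal N_\lambda(v)=\inf\big\{\|f\|^2+\|g\|^2+\langle\lambda,Sg\rangle:\ f,g\in L_2(\Omega),\ |v-Sf|\le Sg\text{ on }D\big\}.$$

*Let $\mathcal N_\lambda^0(v)$ be the same infimum restricted to $f=0$. With the complementarity gap $\mathcal G=\langle\bar\mu,Z-y_c\rangle+\langle M,\bar y-y_c\rangle\ge0$, set*

$$\mathrm{Err}^2=\|\bar u-U\|^2+\|\bar y-Y\|^2+\|\bar y-Z\|^2+\|\bar p-P\|^2+\|S(\bar\mu-M)\|^2+\mathcal G+\mathcal N_{\bar\mu}(\bar y-Z).$$

The last term measures how well $Z$ can be enclosed between two exact states whose controls are close to $\bar u$, with the width of the enclosure weighted by $\bar\mu$. If $Z=SU$ on $D$, it is at most $\|\bar u-U\|^2$. It therefore extends the control error to approximate states which, like finite element functions, are not in the range of $S$.

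The constants hidden in $\lesssim$ never depend on the tuple, on $L$, or on $\varepsilon$.

**Theorem 3.3** (two-sided estimate). *Let the tuple be admissible.*

*(i) With a constant depending only on $\Omega,\nu,d_0$,*
$$\mathcal E^2\lesssim\mathrm{Err}^2+\mathcal R_L.$$
*If $L$ is so large that $\mathcal R_L\le\mathcal E_r^2$, then $\mathcal E\lesssim\mathrm{Err}$.*

*(ii) If $\mathcal B=\emptyset$ and $M(K)\le m$, then*
$$\mathrm{Err}\lesssim\mathcal E,$$
*with a constant depending on the data, $d_0$, $\bar u$ and $m$. If $a=-\infty$ and $b=\infty$, no bound on $M(K)$ is needed and the constant depends only on $\Omega,\nu,d_0$.*

**Theorem 3.4** (reliability without separation). *Let the tuple be admissible with $M(K)\le m$, and let $O\supset\mathcal B$ be open. Then*

$$\|\bar u-U\|^2+\|\bar y-Y\|^2+\mathcal G\lesssim\mathcal E^2+\|S\Pi(P)-Z\|_{\infty,D\cap O}.$$

*The constant depends on the data, $d_0$, $\bar u$, $O$ and $m$. For $O=\Omega$ it depends only on the data, $d_0$ and $m$. Moreover, there are $\eta_0,m_0>0$, depending only on the data and $d_0$, such that $\mathcal E_r\le\eta_0$ implies $M(K)\le m_0$.*

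Thus the mass bound is both checkable and automatic once the estimator is small. The extra term is bounded through (3.1), with $\Pi(P)$ in place of $U$, by an explicit quantity and a multiple of $\|S\Pi(P)-Z\|$.

The numbers $\omega(Q)$ can be replaced by standard residuals. Put $h_{T,Q}=\min(h_T,\ell_Q)$ and

$$\sigma(Q)=\max_{T\cap5Q\ne\emptyset}\Big(h_{T,Q}^2\|U\|_{\infty,T\cap5Q}+h_{T,Q}\|[\![\partial_nY]\!]\|_{\infty,\partial T\cap5Q}\Big)+\|Z-Y\|_{\infty,5Q}.$$

Let $\Lambda_k=\log(2+1/h_{\min})$, where $h_{\min}=\min_Th_T$.

**Theorem 3.5** (residual indicators). *Let the tuple be admissible with $U\in L_\infty(\Omega)$ and $Y=S_kU$. Let constants depend also on the shape regularity of $\mathcal T_k$. Then $\mathcal E_s\lesssim\Lambda_k\mathcal E_s[\sigma]$. Define*

$$\mathcal E_*^2=\mathcal E_r^2+\|Z-Y\|_{\infty,D}^2+\mathcal E_s^2[\sigma],\qquad\mathrm{Err}_*^2=\mathrm{Err}^2+\mathcal N^0_{\bar\mu}(Z-Y).$$

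*Under the hypotheses of Theorem 3.3(ii), $\mathrm{Err}_*\lesssim\Lambda_k\mathcal E_*$. If $U$ is piecewise affine, then $\mathcal E_*^2\lesssim\mathrm{Err}_*^2+\mathcal R_L$, whether or not the active sets are separated.*

The last statement covers the full discretisation, and the variational discretisation without control bounds.

**Remark 3.6** (comparison with global maximum norms). The partition into roots gives $\mathcal E_s^2\lesssim M(K)\|e\|_{\infty,D}+\|e\|_{\infty,D}^2$. So $\mathcal E_s$ never exceeds, up to a constant, a square-root term of the type used in [15, 4]. Now let

$$\eta_T=h_T^2\|U\|_{\infty,T}+h_T\|[\![\partial_nY]\!]\|_{\infty,\partial T}+\|Z-Y\|_{\infty,T}.$$

Splitting every cube with $M(4Q)>0$ down to the side $\rho=2^{-j}r_0$, $j\le L$, gives

$$\mathcal E_s^2[\sigma]\lesssim M(K)\max_{\operatorname{dist}(T,\operatorname{supp}M)\le8\rho}\eta_T+\rho^{-4}\max_T\eta_T^2.$$

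Only residuals close to the active nodes enter to the first power.

**Remark 3.7** (need for separation). Take $a=0$, $b=\infty$, $y_d=-1$ and $y_c=-\operatorname{dist}(\cdot,B)$ for a closed ball $B\subset K$. Then $\bar u=0$, and $t1_B$ is a multiplier for every $t\in[0,1]$. Each of these yields an admissible tuple with $\mathcal E=0$. Hence Theorem 3.3(ii) fails if the hypothesis $\mathcal B=\emptyset$ is dropped.

The proofs have two independent parts. Section 4 shows that $\mathcal E_s^2$ captures $\mathcal N_M(e)$. Section 5 shows that $\mathcal N_M(e)$ is the quantity to which the optimality system responds.

## 4. Estimating $\mathcal N_M(SU-Z)$

We take three steps:

1. collect elementary properties of $\mathcal N$ (Lemma 4.1);
2. construct an enclosure from a partition (Lemma 4.2);
3. construct a partition from an enclosure (Lemma 4.3 and Corollary 4.4).

All constants in this section depend only on $\Omega$ and $d_0$. By (3.1),

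$$\|e\|_{\infty,D}\lesssim\|\kappa_{r_0}\|_{\infty,D}+\|e\|\lesssim\mathcal E_r,\qquad\|\kappa_{r_0}\|_{\infty,D}\lesssim\|e\|_{\infty,D}+\|e\|.\tag{4.1}$$

We write $\mathcal M$ for the uncentred maximal operator over cubes of $\mathbb R^d$. It is bounded on $L_p$ for $p>1$.

**Lemma 4.1.** *Let $\lambda,\lambda'\ge0$ be supported in $D$ and put $\rho=\|S(\lambda-\lambda')\|$. Then $\mathcal N_\lambda(v)$ is even in $v$ and monotone in $\lambda$, and*

$$\|v\|_{\infty,D}^2\lesssim\mathcal N_\lambda(v)\le\mathcal N^0_\lambda(v),\qquad\mathcal N_\lambda(v+Sf_0)\le2\mathcal N_\lambda(v)+2\|f_0\|^2,\tag{4.2}$$

$$\mathcal N_\lambda(v)\le2\mathcal N_{\lambda'}(v)+\rho^2,\qquad\mathcal N^0_\lambda(v)\le2\mathcal N^0_{\lambda'}(v)+\rho^2,\tag{4.3}$$

$$|\langle\lambda-\lambda',v\rangle|\le2\rho\,\mathcal N_{\lambda'}(v)^{1/2}+2\mathcal N_{\lambda'}(v).\tag{4.4}$$

*Proof.* Let $|v-Sf|\le Sg$ on $D$, so that $Sg\ge0$ there. The statements up to (4.2) follow from the definition and the boundedness of $S:L_2(\Omega)\to C(\bar\Omega)$. The inequality $\langle\lambda,Sg\rangle\le\langle\lambda',Sg\rangle+\rho\|g\|$ gives (4.3). It also gives

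$$|\langle\lambda-\lambda',v\rangle|\le\rho\|f\|+\langle\lambda+\lambda',Sg\rangle\le\rho(\|f\|+\|g\|)+2\langle\lambda',Sg\rangle,$$

which implies (4.4). □

Neighbouring cubes of a partition may differ greatly in size. We therefore use the partition of unity of Harvey and Polking [10, Lemma 3.1]: *for a finite family of non-overlapping dyadic cubes there are smooth $\varphi_Q$, supported in $\frac32Q$, with $\sum\varphi_Q=1$ on $\bigcup Q$ and $|\nabla^j\varphi_Q|\le C_{j,d}\,\ell_Q^{-j}$.*

For such a family and $a_Q\ge0$ we also have

$$\Big\|\sum a_Q1_{4Q}\Big\|^2\lesssim\sum a_Q^2\ell_Q^d.\tag{4.5}$$

Indeed, $\int\big(\sum a_Q1_{4Q}\big)h\le4^d\int\big(\sum a_Q1_Q\big)\mathcal Mh$ for every $h\ge0$.

**Lemma 4.2** (upper bound). *We have $\mathcal N_M(e)\lesssim\mathcal E_s^2+\|e\|_{\infty,D}^2\lesssim\mathcal E^2$. If $v\in C(D)$ and $\|v\|_{\infty,Q}\le\alpha(Q)$ for all cubes, then $\mathcal N_M^0(v)\lesssim\mathcal E_s^2[\alpha]+\|v\|_{\infty,D}^2$.*

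*Proof.* Let $\mathcal P$ be a minimising partition.

**1st part: local splitting.** Fix $Q\in\mathcal P$ and write $\ell=\ell_Q$. For a smooth radial kernel $\psi(|\cdot|)$ supported in $B_\ell$,

$$\int\psi(|y|)\,\big(e(x-y)-e(x)\big)\,dy=\int_0^\ell\psi'(r)\,|B_r|\,\kappa_r(x)\,dr.$$

Apply this to a standard mollifier $\psi_\ell$ and to $\Delta\psi_\ell$, which has integral zero. With $e_Q=e-\psi_\ell*e$ we obtain

$$|e_Q|\lesssim\omega(Q),\qquad|\Delta(\psi_\ell*e)|\lesssim\ell^{-2}\omega(Q)\qquad\text{on }2Q.$$

In the sense of distributions,

$$-\varphi_Q\Delta e=-\Delta(\varphi_Qe_Q)+2\operatorname{div}(e_Q\nabla\varphi_Q)-e_Q\Delta\varphi_Q-\varphi_Q\Delta(\psi_\ell*e).$$

Let $\Gamma$ be the fundamental solution of $-\Delta$, and put $v_Q=2\sum_i\partial_i\Gamma*(e_Q\partial_i\varphi_Q)$. Then $-\Delta v_Q=2\operatorname{div}(e_Q\nabla\varphi_Q)$. Since $|\nabla\Gamma(x)|\lesssim|x|^{1-d}$, the function $v_Q$ is continuous and $|v_Q|\lesssim\omega(Q)$. It is harmonic outside $\frac32Q$, so $|\nabla v_Q|\lesssim\omega(Q)/\ell$ outside $2Q$.

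Take a cut-off $\theta_Q$ at scale $\ell$, equal to one on $2Q$ and supported in $3Q$. Set

$$s_Q=\varphi_Qe_Q+\theta_Qv_Q,\qquad g_Q=2\nabla\theta_Q\cdot\nabla v_Q+v_Q\Delta\theta_Q-e_Q\Delta\varphi_Q-\varphi_Q\Delta(\psi_\ell*e).$$

Then

$$-\varphi_Q\Delta e=-\Delta s_Q+g_Q,\qquad|s_Q|+\ell^2|g_Q|\lesssim\omega(Q)1_{3Q}.$$

**2nd part: assembly.** Put $s=\sum s_Q$ and $g_0=\sum g_Q$. The cubes cover $K_1$, so $-\Delta(e-s)=g_0$ in the interior of $K_1$.

Take cut-offs $0\le\zeta_Q\le1$ at scale $\ell_Q$, equal to one on $3Q$ and supported in $4Q$. Let $w=\sum\omega(Q)\zeta_Q$. Then $|s|\lesssim w$, and (4.5) yields

$$\|g_0\|^2+\|\Delta w\|^2+\langle M,w\rangle\lesssim\mathcal E_s^2.$$

Fix two more cut-offs with values in $[0,1]$: $\theta\in C_c^\infty(\operatorname{int}K_1)$, equal to one on $K$, and $\theta_D\in C_c^\infty(\Omega)$, equal to one on $D$. By interior regularity, $f=-\Delta(\theta(e-s))$ satisfies

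$$\|f\|\lesssim\|g_0\|+\|e-s\|_{L_2(K_1)}\lesssim\mathcal E_s+\|e\|_{\infty,D}.$$

On $D$ we have

$$|e-Sf|=|\theta s+(1-\theta)e|\le Cw+\|e\|_{\infty,D}(\theta_D-\theta).$$

The right-hand side belongs to $C_c^\infty(\Omega)$, so it has the form $Sg$. Its second summand vanishes on $\operatorname{supp}M$. Together with (4.1), this proves the first claim.

For the second claim, take a partition minimising $\mathcal E_s^2[\alpha]$ and use the majorant $\sum\alpha(Q)\zeta_Q+\|v\|_{\infty,D}(\theta_D-\theta)$. □

For the converse we fix $q=7/4$, so that $d/2<q<2$.

**Lemma 4.3** (choice of a partition). *Let $w=Sg$ be nonnegative on $D$, let $|g|\le G\in L_2(\Omega)$, and put $\beta(Q)=\ell_Q^{2-d/q}\|G\|_{L_q(16Q)}$. If*

$$0\le\alpha(Q)\lesssim\max_{8Q}w+\beta(Q)\quad\text{for all cubes},\tag{4.6}$$

*then $\mathcal E_s^2[\alpha]\lesssim\langle M,w\rangle+\|G\|^2+\mathcal R_L$.*

*Proof.* On $16Q$, write $w$ as the sum of a nonnegative harmonic function and the solution of the Poisson problem with right-hand side $g$ and zero boundary values. The latter is bounded by $C\beta(Q)$, because $q>d/2$. Harnack's inequality gives

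$$\max_{12Q}w\lesssim\min_{12Q}w+\beta(Q).\tag{4.7}$$

Call $Q$ *good* if $\beta(Q)\le\min_{12Q}w$, and *bad* otherwise. Starting from the roots, split cubes until they are good, or satisfy $M(4Q)=0$, or have side $2^{-L}r_0$. This yields a partition $\mathcal P$ in which every cube other than a root has a bad parent.

**1st part: the quadratic terms.** Let $Q\in\mathcal P$ have the bad parent $R$. By (4.6) and (4.7),

$$\alpha(Q)\lesssim\beta(R)\lesssim\ell_Q^2\inf_Q(\mathcal M(G^q))^{1/q}.$$

The roots are finitely many and satisfy $\alpha(Q)\lesssim\|G\|$. Since $2/q>1$,

$$\sum_{Q\in\mathcal P}\ell_Q^{d-4}\alpha(Q)^2\lesssim\|G\|^2+\int(\mathcal M(G^q))^{2/q}\lesssim\|G\|^2.\tag{4.8}$$

**2nd part: the linear terms.** If $Q$ is good and $16R\subset12Q$, then $R$ is good, since

$$\beta(R)\le\beta(Q)\le\min_{12Q}w\le\min_{12R}w.$$

Suppose that $Q,Q'\in\mathcal P$ are good, $4Q\cap4Q'\ne\emptyset$ and $\ell_{Q'}\le\ell_Q/8$. Let $R$ be the parent of $Q'$. In each coordinate, $16R$ lies within $2\ell_Q+18.5\,\ell_{Q'}<6\ell_Q$ of the centre of $Q$. Thus $R$ is good, a contradiction.

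Consequently, good cubes of $\mathcal P$ whose dilates $4Q$ meet have comparable sides, and these dilates have bounded overlap. For good cubes, (4.6) and (4.7) give $\alpha(Q)\lesssim\min_{4Q}w$. Hence

$$\sum_{Q\in\mathcal P\text{ good}}M(4Q)\alpha(Q)\lesssim\sum_{Q\in\mathcal P\text{ good}}\int_{4Q}w\,dM\lesssim\langle M,w\rangle.$$

The remaining cubes with $M(4Q)>0$ all have side $\ell=2^{-L}r_0$. For these,

$$M(4Q)\alpha(Q)\le\ell^{4-d}M(4Q)^2+\ell^{d-4}\alpha(Q)^2,\qquad\sum M(4Q)^2\lesssim M(K)^2.$$

Together with (4.8), this completes the proof. □

**Corollary 4.4** (lower bound). *We have $\mathcal E_s^2\lesssim\mathcal N_M(e)+\mathcal R_L$.*

*Proof.* Let $|e-Sf|\le w=Sg$ on $D$, and put $G=|f|+|g|$. For $x\in2Q$ and $r\le\ell_Q$, (3.1) gives

$$|\kappa_r(x)|\le2\max_{4Q}w+|(\Gamma_r*f)(x)|.$$

The exponent conjugate to $q$ is $7/3<3$, and $\|\Gamma_r\|_{L_{7/3}}=Cr^{2-d/q}$. Thus $\omega$ satisfies (4.6). Apply Lemma 4.3 and take the infimum over $f$ and $g$. □

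## 5. Estimating $\|\bar u-\Pi(P)\|$

We proceed as follows:

1. reduce the control error to one duality product (Lemma 5.1);
2. bound the multiplier error away from $\mathcal B$ (Lemma 5.2);
3. combine both with Section 4.

Write $\tilde u=\Pi(P)$, $\tilde y=S\tilde u$, $\hat p=S(Y-y_d-M)$ and $p_M=S(\bar y-y_d-M)$. Put $A^2=\|\bar u-\tilde u\|^2+\mathcal G$. The triangle inequality gives $\|Y-\tilde y\|\lesssim\mathcal E_r$ and

$$\|\bar u-U\|+\|\bar y-Y\|+\|p_M-P\|+\|\bar u-\Pi(p_M)\|\lesssim A+\mathcal E_r.\tag{5.1}$$

The first step is the usual monotonicity argument, cf. [14, Lemma 5.1].

**Lemma 5.1.** *We have $A^2\lesssim\mathcal E_r^2+|\langle\bar\mu-M,Z-\tilde y\rangle|$.*

*Proof.* The controls $\bar u$ and $\tilde u$ are the projections of $-\bar p/\nu$ and $-P/\nu$ onto $\mathcal U$. Therefore

$$\nu\|\bar u-\tilde u\|^2\le(P-\bar p,\bar u-\tilde u)=(P-\hat p,\bar u-\tilde u)+(Y-\bar y,\bar y-\tilde y)+\langle\bar\mu-M,\bar y-\tilde y\rangle.$$

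The second term is at most $\frac14\|Y-\tilde y\|^2$. The two complementarity conditions give $\langle\bar\mu-M,\bar y-Z\rangle=-\mathcal G$. Young's inequality for the first term finishes the proof. □

**Lemma 5.2** (multiplier error). *Let $\chi\in C^\infty(\mathbb R^d;[0,1])$ vanish near $\mathcal B$, and let $M(K)\le m$. Then*

$$\|S(\chi\bar\mu-\chi M)\|\lesssim A+\mathcal E_r,$$

*with a constant depending on the data, $d_0$, $\bar u$, $\chi$ and $m$. If $a=-\infty$, $b=\infty$ and $\chi=1$, the constant depends only on $\Omega$ and $\nu$.*

*Proof.* Put $\xi=S(\bar\mu-M)=p_M-\bar p$ and $u_M=\Pi(p_M)$. Without control bounds, $\xi=\nu(\bar u-u_M)$, and (5.1) gives the claim.

In general, compactness provides open sets $O_1\Subset O_2\Subset\Omega$ and $c_0>0$ such that $\mathcal C\cap\operatorname{supp}\chi\subset O_1$ and $a+c_0\le\bar u\le b-c_0$ a.e. in $O_2$.

**1st part.** We show that

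$$\|\xi\|_{L_2(O_1)}\lesssim\|\bar u-u_M\|.\tag{5.2}$$

Let $v=SM$ and $t=-p_M/\nu=(v-S(\bar y-y_d))/\nu$. The function $v$ is nonnegative and superharmonic, with $\|v\|\lesssim m$, and $S(\bar y-y_d)$ is bounded. On $O_2$ we have $\xi=\nu(\bar u-t)$.

Let $\mathcal A=\{x\in O_2:t(x)\notin[a,b]\}$. On $\mathcal A$ we have $|\bar u-u_M|\ge c_0$, so $|\mathcal A|\le c_0^{-2}\|\bar u-u_M\|^2$. Since $t=u_M$ on $O_2\setminus\mathcal A$, it suffices to prove

$$\int_{O_1\cap\mathcal A}|t-u_M|^2\lesssim|\mathcal A|.$$

Where $t<a$, the integrand is bounded, because $v\ge0$. Where $t>b$, it is bounded by $C(1+v^2)$. We may thus assume $b<\infty$, and it remains to show, for some constant $\lambda$, that

$$\int_{O_1\cap\{v>\lambda\}}v^2\lesssim|\mathcal A|.\tag{5.3}$$

Choose $\lambda_0>0$ such that $v>\lambda_0$ implies $t>b$. Choose $r_1$ with $B_{10r_1}(x)\subset O_2$ for all $x\in O_1$. Let $H(x,r)$ be the root mean square of $v$ over $B_{5r}(x)$. The weak Harnack inequality [8, Theorem 8.18], applied to the truncations of $v$ with exponent $2<d/(d-2)$, states that

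$$H(x,r)\le C_W\operatorname*{ess\,inf}_{B_r(x)}v\qquad(x\in O_1,\ r\le r_1).$$

Since $\|v\|\lesssim m$, we can fix $\lambda>C_W\lambda_0$ with $H(x,r_1)<\lambda$ on $O_1$. For almost every $x\in O_1$ with $v(x)>\lambda$, Lebesgue's differentiation theorem and continuity in $r$ yield $r(x)<r_1$ with $H(x,r(x))=\lambda$. Then $v>\lambda_0$ a.e. in $B_{r(x)}(x)$, so this ball lies in $\mathcal A$ up to a null set.

Vitali's lemma selects disjoint balls $B_i$ among these whose fivefold dilates cover all such $x$. The integral in (5.3) is therefore at most $5^d\lambda^2\sum|B_i|\le5^d\lambda^2|\mathcal A|$. This proves (5.2).

**2nd part.** Take $\theta\in C_c^\infty(O_1;[0,1])$ equal to one near $\mathcal C\cap\operatorname{supp}\chi$. Then $(1-\theta)\chi\bar\mu=0$. For $g\in L_2(\Omega)$ it follows that

$$\langle\chi\bar\mu-\chi M,Sg\rangle=(\xi,-\Delta(\theta\chi Sg))-\langle M,(1-\theta)\chi Sg\rangle.$$

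The first term is bounded by $C\|\xi\|_{L_2(O_1)}\|g\|$. The compact set $F=D\cap\operatorname{supp}((1-\theta)\chi)$ does not meet $\mathcal C$, so $\bar y-y_c$ has a positive minimum on it. Hence $M(F)\lesssim\min(m,\mathcal G)\lesssim\mathcal G^{1/2}$, and the second term is bounded by $CA\|g\|$. Now use (5.2) and (5.1). □

### 5.1. Proof of Theorem 3.4

Choose $\chi$ as in Lemma 5.2 with $\chi=1$ on $D\setminus O$. For $O=\Omega$, take $\chi=0$. By Lemmas 4.1 and 4.2,

$$\mathcal N_{\chi M}(Z-\tilde y)\le2\mathcal N_M(e)+2\|U-\tilde u\|^2\lesssim\mathcal E^2.$$

Split $\bar\mu-M$ using $\chi$ and $1-\chi$. Applying (4.4) and Lemma 5.2 to the first part, we obtain

$$|\langle\bar\mu-M,Z-\tilde y\rangle|\lesssim(A+\mathcal E_r)\mathcal E+\mathcal E^2+(\bar\mu(\Omega)+m)\|\tilde y-Z\|_{\infty,D\cap O}.$$

Lemma 5.1 and Young's inequality give

$$A^2\lesssim\mathcal E^2+\|\tilde y-Z\|_{\infty,D\cap O}.\tag{5.4}$$

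The estimate of the theorem follows from (5.1).

For the mass bound, let $\mathcal E_r\le1$. The inequality $(P+\nu\tilde u,u_s-\tilde u)\ge0$ can be written as

$$\langle M,Su_s-\tilde y\rangle\le(Y-y_d,Su_s-\tilde y)+(P-\hat p+\nu\tilde u,u_s-\tilde u).$$

Since $\|Y-\tilde y\|+\|P-\hat p\|\lesssim1$, the right-hand side is at most $C(1+\|\tilde u\|)-\nu\|\tilde u\|^2$. It is thus bounded above in terms of the data.

On $\operatorname{supp}M$ we have $Z=y_c$. By (4.1), $Su_s-\tilde y\ge\tau-C\mathcal E_r$ there. For $\mathcal E_r\le\eta_0:=\min(1,\tau/(2C))$ we conclude that $\tau M(K)\lesssim1$. □

### 5.2. Proof of Theorem 3.3

Since $\bar y-Z=e+S(\bar u-U)$, (4.2) and (4.3) imply

$$\mathcal N_M(e)\lesssim\mathrm{Err}^2,\qquad\mathcal N_{\bar\mu}(\bar y-Z)\lesssim\mathcal N_M(e)+\|\bar u-U\|^2+\|S(\bar\mu-M)\|^2.\tag{5.5}$$

*(i)* Corollary 4.4 and (5.5) give $\mathcal E_s^2\lesssim\mathrm{Err}^2+\mathcal R_L$. For the terms of $\mathcal E_r$ we have

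$$\begin{aligned}
\|U-\Pi(P)\|&\le\|U-\bar u\|+\nu^{-1}\|\bar p-P\|,\\
\|SU-Y\|+\|Z-Y\|&\lesssim\|\bar u-U\|+\|\bar y-Y\|+\|\bar y-Z\|,\\
\|\hat p-P\|&\lesssim\|\bar p-P\|+\|\bar y-Y\|+\|S(\bar\mu-M)\|.
\end{aligned}$$

By (4.1) and (4.2), also $\|\kappa_{r_0}\|_{\infty,D}\lesssim\mathcal N_M(e)^{1/2}+\|e\|\lesssim\mathrm{Err}$. Thus $\mathcal E_r\lesssim\mathrm{Err}$, and both assertions follow.

*(ii)* Repeat the derivation of (5.4) with $O=\emptyset$ and $\chi=1$. This gives $A\lesssim\mathcal E$. Lemma 5.2 then gives $\|S(\bar\mu-M)\|\lesssim\mathcal E$. The remaining terms of $\mathrm{Err}$ are bounded by (5.1), by

$$\|\bar p-P\|\le\|S(\bar\mu-M)\|+\|p_M-P\|,\qquad\|\bar y-Z\|\le\|\bar y-Y\|+\mathcal E_r,$$

and by (5.5) together with Lemma 4.2. With $\chi=1$, the mass bound and the further dependence on the data enter only through Lemma 5.2. They therefore disappear when there are no control bounds. □

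## 6. Residual Indicators and Sharpness

### 6.1. Proof of Theorem 3.5

The residual $\mathrm{Res}=-\Delta(SU-Y)$ is a measure. It has density $U$ on the elements and, up to sign, density $[\![\partial_nY]\!]$ on the interior sides. It annihilates $\mathbb Y_k$.

**Lemma 6.1.** *For every cube, $\omega(Q)\lesssim\Lambda_k\sigma(Q)$.*

*Proof.* Let $x\in2Q$ and $r\le\ell_Q$. Since $e=(SU-Y)-(Z-Y)$,

$$|\kappa_r(x)|\le|\langle\mathrm{Res},\Gamma_r(x-\cdot)\rangle|+2\|Z-Y\|_{\infty,5Q}.$$

Let $H_z$ be the largest diameter of an element containing the node $z$, and put

$$t_z=\max(|x-z|,2H_z),\qquad W=\sum_z\gamma_r(t_z)\phi_z.$$

A coefficient can be nonzero only if $t_z<r$. Hence $W$ is supported in $B=B_{3r/2}(x)\subset5Q$, and $W\in\mathbb Y_k$. With $v=\Gamma_r(x-\cdot)-W$ and $h=\min(h_T,r)$, Galerkin orthogonality gives

$$|\langle\mathrm{Res},\Gamma_r(x-\cdot)\rangle|\le\sigma(Q)\sum_{T\cap B\ne\emptyset}c_T,\qquad c_T=h^{-2}\int_T|v|+h^{-1}\int_{\partial T}|v|.$$

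*Far elements.* Suppose that all vertices of $T$ satisfy $|x-z|\ge2H_z$. Then $h_T\le\operatorname{dist}(x,T)\le3r/2$, and $W|_T$ is the Lagrange interpolant of $\Gamma_r(x-\cdot)$. Away from the origin, $\Gamma_r$ is $C^{1,1}$ with $|\nabla^2\Gamma_r(y)|\lesssim|y|^{-d}$. Thus $c_T\lesssim\int_T|x-y|^{-d}dy$. These elements lie in $\{h_{\min}\le|x-y|\le3r\}$ and contribute at most $C\Lambda_k$.

*Near elements.* For the other elements, shape regularity gives $|x-y|\lesssim h_T$ on $T$, and $t_z$ is comparable to $h_T$ at all vertices. If $h_T>r$, then $W=0$ on $T$ and $v|_T$ is supported in $\bar B_r(x)$. Both in this case and for $h_T\le r$, the bound $|\gamma_r'(t)|\lesssim t^{1-d}$ yields

$$|v(y)|\lesssim h^{1/2}|x-y|^{3/2-d}\,1_{\{|x-y|\le Ch\}}\qquad(y\in T).$$

Integration over $T$ and $\partial T$ gives $c_T\lesssim1$.

By comparing volumes, there are boundedly many near elements of each dyadic size up to $r$. There are also boundedly many with $h_T>r$ that meet $B$, since each contains a ball of radius comparable to $r$ inside $B_{3r}(x)$. The near elements therefore contribute at most $C\Lambda_k$ as well. □

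The same proof gives $\|\kappa_{r_0}\|_{\infty,D}\lesssim\Lambda_k\max_T\eta_T$.

*Upper bound.* Lemma 6.1 implies $\mathcal E_s\lesssim\Lambda_k\mathcal E_s[\sigma]$. Under the hypotheses of Theorem 3.3(ii), we obtain $\mathrm{Err}\lesssim\Lambda_k\mathcal E_*$. The second claim of Lemma 4.2 and (4.3) give $\mathcal N^0_{\bar\mu}(Z-Y)\lesssim\mathcal E_*^2+\mathrm{Err}^2$. Hence $\mathrm{Err}_*\lesssim\Lambda_k\mathcal E_*$.

*Lower bound.* Let $|e-Sf|\le Sg_1$ and $|Z-Y|\le Sg_2$ on $D$. Put

$$w=S(g_1+g_2),\qquad G=|f|+|g_1|+|g_2|,\qquad\Phi=\max_{8Q}w+\beta(Q).$$

Then $|SU-Y-Sf|\le w$ on $D$. Let $\zeta$ be smooth and supported in a ball in $8Q$ of radius at most $h\le\ell_Q$, with $|\zeta|+h^2|\Delta\zeta|\lesssim1$. Then

$$|\langle\mathrm{Res},\zeta\rangle|=|(f,\zeta)-(SU-Y-Sf,\Delta\zeta)|\lesssim h^{d-2}\Phi.\tag{6.1}$$

Given $x\in T\cap5Q$, shrink $T$ about $x$ to a similar simplex $T'\subset T\cap7Q$, of diameter $h\le\ell_Q$ comparable to $h_{T,Q}$. Test (6.1) with $U/\|U\|_{\infty,T'}$ times a bump function on the inscribed ball of $T'$. Equivalence of norms on affine functions gives $h^2\|U\|_{\infty,T'}\lesssim\Phi$.

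Given a point of $5Q$ on an interior side, shrink both adjacent elements about this point by a common factor. Their union contains a ball centred on the side, with radius comparable to $h$. Testing (6.1) with a bump function on this ball, and using the bound just obtained for $U$, gives $h|[\![\partial_nY]\!]|\lesssim\Phi$.

Finally, $\|Z-Y\|_{\infty,5Q}\le\Phi$. Thus $\sigma$ satisfies (4.6), and Lemma 4.3 yields

$$\mathcal E_s^2[\sigma]\lesssim\mathcal N_M(e)+\mathcal N^0_M(Z-Y)+\mathcal R_L.$$

Now (4.2), (4.3), (5.5) and $\mathcal E_r\lesssim\mathrm{Err}$ give $\mathcal E_*^2\lesssim\mathrm{Err}_*^2+\mathcal R_L$. □

### 6.2. Sharpness of $\mathcal E_s$

One may ask whether $\mathcal E_s$ is needed only because $\mathcal N$ was included in the error. The next result shows that this is not so. Its right-hand side contains only the control error and the complementarity gap.

**Proposition 6.2.** *Let $a=-\infty$ and $b=\infty$. Let $M\ge0$ be any finite measure supported in $K$, and let $v\in C(\bar\Omega)$. Let $U$ minimise $J(u)-\langle M,Su\rangle$, and put $Y=SU$, $P=-\nu U$ and $Z_\pm=Y\pm v$. Then there are continuous obstacles $y_c^\pm$, negative on $\partial\Omega$ and with contact sets in $D$, for which $(U,Y,P,Z_\pm,M)$ is admissible. Both tuples have the same $|\kappa_r|$, hence the same $\mathcal E_s$, and*

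$$\mathcal E_s^2\lesssim\sum_\pm\Big(\|\bar u_\pm-U\|^2+\langle M,\bar y_\pm-y_c^\pm\rangle\Big)+\mathcal R_L.$$

*Proof.* Let $\bar u_\pm$ minimise $J$ subject only to $Su\ge Z_\pm$ on $D$, and let $\bar y_\pm=S\bar u_\pm$. Define

$$y_c^\pm=\min(Z_\pm,\bar y_\pm)-\operatorname{dist}(\cdot,D).$$

This obstacle equals $Z_\pm$ on $D$ and lies strictly below $\bar y_\pm$ elsewhere. So $\bar u_\pm$ solves (P) for $y_c^\pm$, the contact set lies in $D$, and the tuple is admissible. The two defects $e=\mp v$ differ only in sign.

Put $f=\frac12(\bar u_+-\bar u_-)$ and $g=\frac12(\bar u_++\bar u_-)-U$. On $D$ we have $Sg\pm Sf=\bar y_\pm-Y\ge\pm v$, that is, $|v-Sf|\le Sg$. Moreover,

$$2\langle M,Sg\rangle=\sum_\pm\langle M,\bar y_\pm-y_c^\pm\rangle.$$

Hence $\mathcal N_M(v)$ is bounded by a multiple of the asserted sum, and Corollary 4.4 applies. □

Consider any estimator that depends on the obstacle and on $Z$ only through $|Z-Y|$ and $|\kappa_r|$. Suppose that it bounds $\|\bar u-U\|^2+\mathcal G$ for all obstacles and admissible tuples. It cannot distinguish the two tuples above, so on them it is at least $c\,\mathcal E_s^2-C\mathcal R_L$, for every $M$ and $v$. This statement concerns general admissible tuples. It does not assert that these arise as solutions of $(P_k^\varepsilon)$.

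## 7. Conclusion & Outlook

For separated active sets and bounded discrete multipliers, the estimator $\mathcal E$ is equivalent to an augmented error up to the truncation term, uniformly in the mesh and the regularisation parameter. This answers the question raised in [14] for that class of problems and that error measure. For general active sets the lower bound persists, and the upper bound for the control needs one additional term near the biactive set.

We have not proved elementwise efficiency, a two-sided bound in the presence of biactive points, or convergence of an adaptive loop. The terms of the minimising partition are natural candidates for marking, and their numerical performance remains to be tested.
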